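\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Gen}{{\cal G}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\qed}{\fbox{}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Under ML Decoding, Structured Regular LDPC Codes Never Beat Random Ones on the BEC, but Can on the BSC at High Rate and Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether constraints on the edge connections of a low-density parity-check (LDPC) code can improve its maximum-likelihood (ML) threshold when the degrees are fixed. On the binary erasure channel (BEC) they cannot. For $3\le j<k$, every $(j,k)$-regular binary matrix, of any length and with any cycles, has conditional entropy per bit at least the limiting value for the random regular ensemble. For a fixed rate and sufficiently large degrees, this ensemble also has the largest erasure threshold among all binary codes of that rate whose parity check matrices have no more ones and no punctured columns. On the binary symmetric channel (BSC) the answer is different. For every rational design rate above $R^*\approx0.558$ and all sufficiently large degrees, closing a linear number of short cycles strictly raises the ML threshold. The gain that we prove is independent of the length but exponentially small in the degrees.
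\end{abstract}

\section{Introduction}

A structured LDPC ensemble is obtained by restricting how the edges of a random sparse graph may be connected. Wadayama \cite{Wad} described such ensembles as stacks and concatenations of simpler ones and computed their average coset weight distributions (ACWD), with a view to bounding ML performance and optimizing the structure. Behind this program lies a question that averages alone do not settle. If the degrees are fixed, can any structure do better under ML decoding than random connections?

Much is known about random ensembles. M\'easson, Montanari and Urbanke \cite{MMU} determined the erasure threshold of the regular ensemble. For general symmetric channels, see the interpolation bound of Montanari \cite{Mon05} and the later work \cite{KYMP}, \cite{GMU}, \cite{CO}. These arguments use a random or locally tree-like graph.

Less is known about arbitrary matrices. Gallager \cite{Gal} showed that bounded row weight keeps a code away from capacity. His bound was extended and sharpened in \cite{BKLM}, \cite{SU}, \cite{WS}. On the BEC with erasure probability $p$, reliable communication at rate $R$ with average row weight $k$ requires \cite{SU}
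\begin{equation}\label{old}
p\le(1-R)\bigl(1-(1-p)^k\bigr).
\end{equation}
To our knowledge, no bound for arbitrary matrices has reached the threshold of the regular ensemble. For the weight enumerator on $[0,1]$, Ruozzi \cite{Ruo} proved that the tree (Bethe) approximation is a lower bound on every graph. This suggests that cycles are always harmful.

We show that the answer depends on the channel.
\begin{enumerate}
\item On the BEC, no sequence of $(j,k)$-regular matrices with $3\le j<k$ has a larger threshold than the random ensemble (Theorem \ref{th-reg}).
\item For a fixed rate $R=1-j/k$ and large $k$, the same holds for all matrices with $n$ columns, rate at least $R$ and at most $jn$ ones (Theorem \ref{th-dens}). This replaces (\ref{old}) by the exact optimum for these parameters.
\item On the BSC, for $R>R^*\approx0.558$ and large $k$, a $(j,k)$-regular ensemble with many short cycles decodes reliably at noise levels where the random ensemble fails (Theorem \ref{th-bsc}). For $R\ge0.7$, cycles of length six suffice.
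\end{enumerate}
We do not settle the BSC for lower rates or small degrees. All columns are transmitted in this paper. With punctured columns, bounded degrees can achieve capacity \cite{Kasai}.

The first two results follow from an inequality for arbitrary component codes joined in an arbitrary way (Theorem \ref{th-join}). Its proof combines Harris' inequality \cite{Harris} with a choice of test messages in the spirit of adaptive interpolation \cite{BM}. The third uses first moment bounds on coset weights and the pinning technique of \cite{Mon08}. It also compares a closed chain with open chains, as is done for finite-size corrections in statistical physics \cite{Fer}.

Section \ref{sec-pre} fixes notation and recalls known results. Section \ref{sec-bec} treats the BEC, and Section \ref{sec-bsc} treats the BSC. One routine estimate is proved in the Appendix.

\section{Preliminaries}\label{sec-pre}

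In this section, we define the performance measures and collect two facts about the regular ensemble.

\subsection{Cosets and ML decoding}

Let $H$ be a binary $m\times n$ matrix. The coset of a syndrome $s$ is $C(H,s)\defeq\{x\in F_2^n:Hx=s\}$, and $|x|$ is the Hamming weight. Entropy in bits is written $\Ent$, and $h$ is the binary entropy function. The {\em bias} of a random bit $X$ is $\Ex(-1)^X$.

On the BEC, each position belongs to the erased set $E$ independently with probability $p$. The conditional entropy of a uniform codeword given the channel output is
\[
N(H,p)\defeq\Ex\dim\{x\in C(H,0):\operatorname{supp}x\subseteq E\}.
\]
The {\em erasure threshold} of a sequence of matrices is the supremum of the $p$ for which $N(H,p)/n\to0$. By Fano's inequality, neither the bit nor the block error probability can tend to zero above it.

On the BSC, the noise $Z$ has independent Bernoulli$(p)$ entries, with $p<1/2$. The ML decoder outputs a word of minimum weight in $C(H,HZ)$. We write $P_B(\Gen,p)$ for its block error probability averaged over an ensemble $\Gen$. It is nondecreasing in $p$, by channel degradation.

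\subsection{Known results on the regular bipartite ensemble}

A matrix is $(j,k)$-{\em regular} if its columns have weight $j$ and its rows have weight $k$. Its design rate is $R=1-j/k$. We always assume $3\le j<k$.

In the {\em regular bipartite ensemble} $\Gen$, there are $n$ variable nodes with $j$ sockets each and $m=jn/k$ check nodes with $k$ sockets each. A uniform perfect matching of the sockets gives a graph $G$, and $H$ is its adjacency matrix modulo two. We use two standard properties of this model \cite{Bol}: the graph is simple with probability bounded away from zero, and the expected number of cycles of any fixed length is $O(1)$.

Let $(z,b,q)$ be the least solution in $[0,1]^3$ of the density evolution equations
\begin{equation}\label{de}
z=1-(1-b)^{j-1},\qquad b=q^{k-1},\qquad q=1-p+pz.
\end{equation}
Put $\omega_d\defeq(1-b)^d-1+db$ and
\[
B_{j,k}(p)\defeq p-\frac jk+\frac jk\,q^k+p\,\omega_j-jpzb .
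\]

\begin{lemma}[Erasure threshold of the ensemble {\cite{MMU}, \cite[Section 3.20]{RU}}]\label{lem-mmu}
There is $p_{j,k}\in(0,j/k]$ such that the average of $N(H,p)/n$ over $\Gen$ converges to
\[
N_{j,k}(p)=\begin{cases}0,&p\le p_{j,k},\\ B_{j,k}(p)>0,&p>p_{j,k}.\end{cases}
\]
\hfill\qed
\end{lemma}

By Markov's inequality and the first property above, some sequence of $(j,k)$-regular matrices has erasure threshold at least $p_{j,k}$. The next lemma, for the BSC, is also standard.

\begin{lemma}[Concentration and continuity]\label{lem-conc}
Fix any set of edges and match the remaining sockets uniformly. For $p$ bounded away from zero, the variable $-\log_2P(Z\mid G,HZ)$ has variance $O(n)$. Its mean $\Ent(Z\mid G,HZ)$ changes by at most $2nh(|p-p'|)$ when $p$ is replaced by $p'$.
\end{lemma}
(Proof) Fix $G$. Flipping a bit of $Z$ translates its coset by a unit vector. Hence the probabilities of $Z$ and of its coset each change by a factor of at most $(1-p)/p$. By bounded differences, the variance given $G$ is $O(n)$.

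The mean given $G$ is $nh(p)$ minus the entropy of the syndrome. Exchanging the ends of two edges alters at most two rows, so it changes this mean by at most $2$. The edge exposure martingale shows that this mean also has variance $O(n)$.

For the last claim, couple the two noise vectors so that their sum has independent Bernoulli$(|p-p'|)$ entries. The entropies of the noise and of the syndrome then each change by at most $nh(|p-p'|)$. \hfill\qed

\section{Combined Matrices on the Erasure Channel}\label{sec-bec}

In this section, we show that density evolution gives a lower bound on $N(H,p)$ even when the graph is far from a tree.

\subsection{Joined codes}

Let $C$ be any binary linear code. Give each coordinate $a$ a probability $x_a$, and let $E$ contain each $a$ independently with that probability. Define
\[
\psi_C(x)\defeq\Ex\dim\{y\in C:\operatorname{supp}y\subseteq E\}.
\]
This function is affine in each $x_a$. Its derivative $\partial_a\psi_C(x)$ is the probability that some $y\in C$ has $y_a=1$ and $\operatorname{supp}y\subseteq E\cup\{a\}$. Thus $\partial_a\psi_C$ is nondecreasing in every coordinate.

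\begin{definition}[Joined code]
Choose $r$ disjoint pairs $\{a,\bar a\}$ of coordinates, called {\em ports}. To {\em join} a pair is to pass to the subcode with $y_a=y_{\bar a}$ and to set $x_a=x_{\bar a}=1$. With the probabilities of the non-port coordinates held fixed, $\psi_i$ denotes the function $\psi$ after the first $i$ pairs are joined. It is a function of the remaining ports, so $\psi_r$ is a number. \hfill\qed
\end{definition}

\begin{theorem}[Joining inequality]\label{th-join}
Suppose that $u\in[0,1]^{2r}$ satisfies $\partial_a\psi_0(u)\le u_{\bar a}$ for every port $a$. Then
\[
\psi_r\ \ge\ B(u)\defeq\psi_0(u)-\sum_{\{a,\bar a\}}u_au_{\bar a}.
\]
\end{theorem}
(Proof) We prove by induction on $i$ that
\begin{equation}\label{ind}
\psi_i(x)\ge B(u)+\sum_{\{a,\bar a\}\text{ not joined}}\bigl(u_{\bar a}x_a+u_ax_{\bar a}-u_au_{\bar a}\bigr)
\end{equation}
whenever $0\le x_a\le u_a$ for all remaining ports. The case $i=r$ is the theorem.

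For $i=0$, every point of the line segment from $x$ to $u$ satisfies $\partial_a\psi_0\le\partial_a\psi_0(u)\le u_{\bar a}$. Hence $\psi_0(x)\ge\psi_0(u)-\sum_au_{\bar a}(u_a-x_a)$, which is (\ref{ind}).

Assume (\ref{ind}) for $i$, and let $\{a,\bar a\}$ be the next pair. Fix the probabilities of all other coordinates, and draw $E$ among those coordinates. Consider the words of the current code supported in $E\cup\{a,\bar a\}$. Their projections onto $(a,\bar a)$ form a random subspace $V\subseteq F_2^2$. Put
\[
\alpha\defeq\Pr[10\in V],\qquad\beta\defeq\Pr[01\in V],\qquad\gamma\defeq\Pr[V=\{00,11\}].
\]
If $\psi^\circ$ is the expected dimension of the kernel of the projection, then
\begin{align*}
\psi_i&=\psi^\circ+\alpha x_a+\beta x_{\bar a}+\gamma x_ax_{\bar a},\\
\psi_{i+1}&=\psi^\circ+\Pr[11\in V]=\psi^\circ+\gamma+\Pr[V=F_2^2].
\end{align*}
The events $10\in V$ and $01\in V$ are increasing in $E$. By Harris' inequality \cite{Harris}, increasing events are positively correlated under a product measure. Thus $\Pr[V=F_2^2]\ge\alpha\beta$, and
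\[
\psi_{i+1}\ge\psi_i+\alpha\beta-\alpha x_a-\beta x_{\bar a}.
\]
It therefore suffices to find $x_a\in[0,u_a]$ and $x_{\bar a}\in[0,u_{\bar a}]$ such that
\[
(\alpha-u_{\bar a})x_a+(\beta-u_a)x_{\bar a}+u_au_{\bar a}\le\alpha\beta .
\]
If $\beta\le u_a$, the choice $(x_a,x_{\bar a})=(\beta,u_{\bar a})$ gives equality. If $\alpha\le u_{\bar a}$, so does $(u_a,\alpha)$. Otherwise take $(u_a,u_{\bar a})$, for which the inequality reads $(\alpha-u_{\bar a})(\beta-u_a)\ge0$. \hfill\qed

\subsection{Stacked matrices and regular matrices}

The first application is to a stacked matrix $[H_a/H_b]$, whose rows are those of $H_a$ and $H_b$ \cite{Wad}. No sparsity is needed.

\begin{corollary}[Stacked matrices]
Suppose that the codes of $H_a$ and $H_b$ have length $n$ and transitive automorphism groups. Put $f_a(t)=N(H_a,t)/n$ and $f_b(t)=N(H_b,t)/n$. If $x,y\in[0,1]$ satisfy $x=f_a'(py)$ and $y=f_b'(px)$, then for every permutation matrix $\Pi$,
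\[
N([H_a/H_b\Pi],p)\ge n\bigl(f_a(py)+f_b(px)-pxy\bigr).
\]
\end{corollary}
(Proof) Take the direct sum of the two codes and duplicate each coordinate of the first. One copy has probability $p$. The other is a port with $u=y$, paired with the corresponding coordinate of the second code, where $u=px$. By transitivity, the derivatives at these two ports are $px$ and $y$. Theorem \ref{th-join} applies. \hfill\qed

\medskip
Now let $H$ be any $m\times n$ matrix. We identify each variable node $v$ and each check node $c$ of its graph with its set of edges. Define
\[
\omega(b_1,\ldots,b_d)\defeq\prod_i(1-b_i)-1+\sum_ib_i .
\]

\begin{corollary}[Arbitrary matrices]\label{cor-mat}
Let $z_e,b_e\in[0,1]$ and $q_e=1-p+pz_e$. Suppose that every edge $e$, with ends $v$ and $c$, satisfies
\begin{equation}\label{sub}
z_e\le1-\prod_{e'\in v\setminus e}(1-b_{e'}),\qquad b_e\le\prod_{e'\in c\setminus e}q_{e'}.
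\end{equation}
Then
\begin{equation}\label{bound}
N(H,p)\ge pn-m+\sum_c\prod_{e\in c}q_e+p\sum_v\omega\bigl((b_e)_{e\in v}\bigr)-p\sum_ez_eb_e .
\end{equation}
\end{corollary}
(Proof) For each $v$, take a repetition code with one port per edge and one more coordinate of probability $p$. For each $c$, take an even weight code with one port per edge. Let $C$ be the direct sum, and pair the two ports of each edge. Then $\psi_r=N(H,p)$.

Set $u=1-b_e$ at the variable end of $e$ and $u=1-q_e$ at its check end. We have
\[
\psi_0(u)=\sum_vp\prod_{e\in v}(1-b_e)+\sum_c\Bigl(\sum_{e\in c}(1-q_e)-1+\prod_{e\in c}q_e\Bigr).
\]
The hypothesis of Theorem \ref{th-join} follows from (\ref{sub}). Subtracting $\sum_e(1-b_e)(1-q_e)$ gives (\ref{bound}). \hfill\qed

\begin{theorem}[Optimality among regular matrices]\label{th-reg}
Let $3\le j<k$. Every $(j,k)$-regular binary matrix with $n$ columns satisfies $N(H,p)\ge nN_{j,k}(p)$ for all $p\in[0,1]$. Hence the largest erasure threshold of a sequence of $(j,k)$-regular matrices is exactly $p_{j,k}$.
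\end{theorem}
(Proof) Use the solution of (\ref{de}) on every edge. Then (\ref{bound}) reads $N(H,p)\ge nB_{j,k}(p)$. Since also $N(H,p)\ge0$, Lemma \ref{lem-mmu} gives the claim. \hfill\qed

\begin{example}
For $(3,6)$-regular matrices, (\ref{old}) allows thresholds up to about $0.4913$. The true maximum is $p_{3,6}\approx0.48815$. \hfill\qed
\end{example}

\subsection{Matrices of a given density}

For large degrees, the regularity assumption can be removed.

\begin{theorem}[Optimality at a given density]\label{th-dens}
For each rational $R\in(0,1)$ there is $k_0$ with the following property. Let $k\ge k_0$ and let $j=(1-R)k$ be an integer. Every binary matrix with $n$ columns, rank at most $(1-R)n$ and at most $jn$ ones satisfies
\[
N(H,p)\ge nN_{j,k}(p)\qquad(0\le p\le1-R).
\]
The largest erasure threshold of a sequence of such matrices is exactly $p_{j,k}$.
\end{theorem}
(Proof) The second claim follows from the first, because $N(H,p)\ge(p-1+R)n$ covers the range $p>1-R$. Below, $k$ is large and $\lambda$ denotes positive constants that depend only on $R$.

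Let $(1-R)/2\le p\le1-R$. The recursion (\ref{de}) maps the range $z\le1/2$ into itself. Its least solution therefore has $R\le q\le1-(1-R)/4$. Thus $b$ is exponentially small in $k$, and $z\le jb$. In particular $B_{j,k}((1-R)/2)<0$, so $p_{j,k}\ge(1-R)/2$. It is enough to prove $N(H,p)\ge nB_{j,k}(p)$ in the stated range of $p$.

After replacing $H$ by a block diagonal matrix of $k$ copies, we may assume that $m=(1-R)n$ is an integer. Delete dependent rows and add zero rows so that there are exactly $m$ rows. Call a node {\em irregular} if its degree differs from $j$ (for a variable) or $k$ (for a check). Let $I_{\rm v}$ and $I_{\rm c}$ be the numbers of edges at irregular variables and at irregular checks.

By monotone iteration, the system
\[
z_e=\min\Bigl\{z,\ 1-\prod_{e'\in v\setminus e}(1-b_{e'})\Bigr\},\qquad
b_e=\min\Bigl\{b,\ \prod_{e'\in c\setminus e}q_{e'}\Bigr\}
\]
has a solution, and it satisfies (\ref{sub}). Put $\zeta_e=z-z_e\ge0$ and $\beta_e=b-b_e\ge0$. At a regular check, $\beta_e\le(b/q)\sum_{e'\in c\setminus e}\zeta_{e'}$. At a regular variable, $\zeta_e\le\sum_{e'\in v\setminus e}\beta_{e'}$. Summing over the edges gives
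$\sum\beta_e\le bI_{\rm c}+(kb/q)(zI_{\rm v}+j\sum\beta_e)$, and hence
\begin{equation}\label{beta}
\sum_e\beta_e\le2bI_{\rm c}+2jkb^2I_{\rm v}/q .
\end{equation}
We now bound the three sums in (\ref{bound}).

{\em Checks.} A check of degree $d$ has $\prod q_e\ge q^d-pq^{d-1}\sum\zeta_e$. With $t=(k-d)\ln q$, put
\[
s(d)\defeq q^d-q^k-(d-k)q^k\ln q=q^k(\exp(-t)-1+t).
\]
If $d>k$, then $s(d)\ge\lambda b(d-k)$ and $q^{d-1}\le b$. If $d<k$, then $s(d)\ge\lambda q^d\ge\lambda b$ and $pq^{d-1}\sum\zeta_e\le kzq^{d-1}\le s(d)/2$. In all cases,
\begin{equation}\label{chk}
\prod_{e\in c}q_e\ge q^k+(d-k)q^k\ln q-pb\sum_{e\in c}\zeta_e+1_{d\ne k}\frac{\lambda bd}{k}.
\end{equation}

{\em Variables.} Put $\mu=(j-\frac12)b^2$. We claim that a variable of degree $d$ satisfies
\begin{equation}\label{var}
\omega\bigl((b_e)_{e\in v}\bigr)\ge\omega_j+\mu(d-j)-6jb\sum_{e\in v}\beta_e+1_{d\ne j}\frac{\lambda b^2d}{j}.
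\end{equation}
For $d\le6j$, the partial derivatives of $\omega$ on $[0,b]^d$ are at most $6jb$. Also $\omega_d=\binom d2b^2+O(j^3b^3)$, so
\[
\omega_d-\omega_j-\mu(d-j)=\tfrac12(d-j)^2b^2+O(j^3b^3).
\]
The left side is zero for $d=j$, and (\ref{var}) follows.

For $d>6j$, split the edges into groups of sizes $d'\in[3j,6j]$. The function $\omega$ is superadditive: merging two groups adds $(1-P)(1-P')$, where $P$ and $P'$ are their products of the $1-b_e$. Since $\omega_{d'}\ge d'(\mu+b^2)$ and $\omega_j\le\mu j$, we again get (\ref{var}).

{\em Edges.} We have $z_eb_e\le zb-b\zeta_e$.

Insert these bounds into (\ref{bound}). The terms in $\zeta_e$ cancel. If $H$ has $n_1\le jn$ ones, we obtain
\[
N(H,p)-nB_{j,k}(p)\ge(n_1-jn)(q^k\ln q+p\mu-pzb)+\frac{\lambda bI_{\rm c}}k+\frac{\lambda b^2I_{\rm v}}j-6jb\sum_e\beta_e .
\]
Both factors of the first term are nonpositive. Since $b$ is exponentially small, (\ref{beta}) shows that the last term is dominated by the two before it. \hfill\qed

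\section{Switched Ensembles on the Binary Symmetric Channel}\label{sec-bsc}

In this section, we show that the analogue of Theorem \ref{th-reg} fails on the BSC.

\subsection{Switched ensemble}

Let $p_R\in(0,1/2)$ be defined by $h(p_R)=1-R$, and put $q_R=(1-2p_R)^2$. For odd $L\ge3$, define
\begin{equation}\label{kappa}
\kappa_L(q)\defeq(1-q)^L\Bigl[(2q-1)^L+\tfrac12(1-q)^L-2Lq(1-q)^{L-1}\Bigr].
\end{equation}
If $2/3<q<1$, then $2q-1>1-q$, so $\kappa_L(q)>0$ for large $L$. The condition $q_R>2/3$ is equivalent to
\[
R>R^*\defeq1-h\Bigl(\frac{1-\sqrt{2/3}}2\Bigr)\approx0.558 .
\]

\begin{definition}[Switched ensemble]
The {\em skeleton} of a graph from $\Gen$ consists of all nodes and of the edges at the first two sockets of every check. The other sockets are {\em free}. A {\em segment} is a connected component of the skeleton that is a path
\[
v_0\,c_1\,v_1\,c_2\cdots c_{2L+1}\,v_{2L+1}.
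\]
Its variables $v_1,\ldots,v_{2L}$ are {\em inner}, and the other two are {\em ends}. Segments are numbered and oriented by a fixed rule depending only on the skeleton.

To {\em switch} a segment is to replace the edges $v_0c_1$ and $v_Lc_{L+1}$ by $v_Lc_1$ and $v_0c_{L+1}$. Put
\[
\tau\defeq\tfrac16\bigl(2(1-R)\bigr)^{2L+1}\exp\bigl(-4(L+1)(1-R)\bigr),\qquad g\defeq\lfloor\tau n\rfloor.
\]
The {\em switched ensemble} $\Gen_L^*$ is obtained by drawing a graph from $\Gen$ and switching its first $g$ segments, or all of them if there are fewer. \hfill\qed
\end{definition}

A switch preserves all degrees. It turns the segment into a cycle with $L$ checks and a path with $L+1$ checks.

\begin{theorem}[Short cycles raise the threshold]\label{th-bsc}
Let $R\in(R^*,1)$ be rational, and let $L\ge3$ be odd with $\kappa_L(q_R)>0$. For every sufficiently large $k$ such that $j=(1-R)k$ is an integer, there are $\epsilon>0$ and a sequence $p_n\in(0,1/2-\epsilon)$ such that, as $n\to\infty$,
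\[
P_B(\Gen,p_n)\to1\qquad\text{and}\qquad P_B(\Gen_L^*,p_n+\epsilon)\to0 .
\]
\end{theorem}

\begin{example}
If $R\ge0.7$, then $p_R<0.0533$ and $q_R>0.798$. In this range $(2q-1)^3>6q(1-q)^2$, so we may take $L=3$. \hfill\qed
\end{example}

The rest of this section proves the theorem, with $R$ and $L$ fixed.

\subsection{Syndrome entropy of one segment}

We first study a segment in isolation. Put a bit on each of its variables and on each free socket of its checks. Draw the biases of these bits independently, from distributions on $[-1,1]$: $\nu_1$ for inner variables, $\nu_2$ for ends and $\nu_3$ for sockets. Given the biases, the bits are independent. The syndrome bit of a check is the sum of its $k$ bits.

Let $\Delta(\nu_1,\nu_2,\nu_3)$ be the amount by which switching increases the entropy of the $2L+1$ syndrome bits, conditional on the biases.

\begin{lemma}[Gain of an odd cycle]\label{lem-local}
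Let $\mu_t=\int x^t\,d\nu_3$, with $\mu_2>0$, and put $A=\mu_2^{k-2}$. For every $\theta\in[0,1]$,
\[
\bigl|\Delta\ln2-A^L\kappa_L(\theta^2)\bigr|\le K_LA^L\Bigl(\int|x-\theta|\,d\nu_1+(\mu_4/\mu_2)^{k-2}\Bigr),
\]
where $K_L$ depends only on $L$.
\end{lemma}
(Proof) Implied constants depend only on $L$. First fix the biases and either of the two wirings. Let $a_c$ be the product of the socket biases at the check $c$. Let $\chi_c=\pm1$ be the sign corresponding to the sum of its two variable bits.

For a set $U$ of checks, let $D(U)$ be the divergence, in nats, of their syndrome from the uniform distribution. Thus
\[
D(U)=\Ex_s[Y\ln Y],\qquad Y=\Ex_\chi\prod_{c\in U}(1+s_ca_c\chi_c),
\]
where the $s_c$ are independent uniform signs. Put
\[
\phi(U)\defeq\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}D(U').
\]
The divergence of the whole syndrome is $\sum_U\phi(U)$. Since $D$ is additive over sets that share no variable, $\phi(U)=0$ unless $U$ is connected.

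{\em Step 1: the leading term of $\phi$.} Let $\phi_0(U)$ be the coefficient of $\prod_{c\in U}a_c^2$ in the power series of $D(U)$. It is a polynomial in the variable biases. We claim that, for all values of the biases,
\begin{equation}\label{taylor}
\phi(U)=\Bigl(\phi_0(U)+O\Bigl(\sum_{c\in U}a_c^2\Bigr)\Bigr)\prod_{c\in U}a_c^2 .
\end{equation}
Choose $a_0>0$ with $(1+2a_0)^{2L+1}\le3/2$, and let $U_1=\{c\in U:|a_c|>a_0\}$. By the chain rule, $D(U')=D(U'\cap U_1)+\Ex[Y'\ln Y']$. Here $Y'$ is the expectation of $\prod_{c\in U'\setminus U_1}(1+s_ca_c\chi_c)$ given the syndrome bits of $U'\cap U_1$.

If the $a_c$ with $c\notin U_1$ are complex numbers of modulus at most $2a_0$, then $|Y'-1|\le1/2$. So $\phi(U)$ is analytic and $O(1)$ on this polydisc. It is even in each of these variables and vanishes when any of them is zero. If $U_1$ is empty, Cauchy's estimates give (\ref{taylor}). Otherwise they give $\phi(U)=O(\prod_{c\in U\setminus U_1}a_c^2)$, which implies (\ref{taylor}) because $|a_c|>a_0$ on $U_1$.

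{\em Step 2: cancellation.} Now average over the biases. Suppose $t<L$. Each wiring has exactly two connected sets of $t$ checks that touch an end, and neither touches both ends. Each has $2L-t$ further connected sets of $t$ checks, all of them paths with $t+1$ distinct inner variables. These contributions cancel.

For $t=L$, the two sets touching an end again cancel. There remain $L$ paths with inner variables before the switch, and the cycle after it. Sets with $t>L$ contribute $O(A^{L+1})$.

We have $\Ex a_c^2=A$, $\Ex a_c^4=A(\mu_4/\mu_2)^{k-2}$ and $A\le(\mu_4/\mu_2)^{k-2}$. Also $\phi_0$ is Lipschitz in the variable biases. By (\ref{taylor}), it only remains to show that
\begin{equation}\label{goal}
L\phi_0(\text{path})-\phi_0(\text{cycle})=\kappa_L(q)
\end{equation}
when all variable biases equal $\theta$. Here $q=\theta^2$, and the path has $L$ checks.

{\em Step 3: evaluation.} By the binomial series, the coefficient of $\prod a_c^2$ in $\Ex_sY^r$ is a polynomial in $r$. Its derivative at $r=1$ is $\phi_0$. To find this polynomial, take an integer $r\ge4$ and expand $Y^r$ using $r$ independent copies of the variable bits.

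Each check selects a pair of copies. A variable between checks that select $P$ and $P'$ contributes $\theta^{|P\triangle P'|}$. A variable that meets only one check of $U$ contributes $q$. The matrix $(\theta^{|P\triangle P'|})_{P,P'}$ is the sum of the identity, $q$ times the adjacency matrix of the line graph of the complete graph on $r$ points, and $q^2$ times that of the complement. (Matrices of this form also occur in \cite{AT}.) The line graph has eigenvalues $2(r-2)$, $r-4$ and $-2$, with multiplicities $1$, $r-1$ and $r(r-3)/2$. Our matrix therefore has the corresponding eigenvalues
\begin{gather*}
\lambda_0=1+2(r-2)q+\tfrac12(r-2)(r-3)q^2,\\
\lambda_1=1+(r-4)q-(r-3)q^2,\qquad\lambda_2=(1-q)^2,
\end{gather*}
and $\lambda_0$ belongs to the constant vector.

The polynomial is thus $q^2\binom r2\lambda_0^{L-1}$ for the path, and $\lambda_0^L+(r-1)\lambda_1^L+\frac{r(r-3)}2\lambda_2^L$ for the cycle. Differentiation at $r=1$ gives
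\begin{align*}
\phi_0(\text{path})&=\tfrac12q^2(1-q)^{2L-2},\\
\phi_0(\text{cycle})&=L(2q-\tfrac32q^2)(1-q)^{2L-2}+(1-q)^L(1-2q)^L-\tfrac12(1-q)^{2L}.
\end{align*}
Since $L$ is odd, (\ref{goal}) follows. \hfill\qed

\subsection{Coset weights in the switched ensemble}

To use Lemma \ref{lem-local} inside a large code, we need some control of the cosets. The following estimate is proved in the Appendix.

\begin{lemma}[Syndrome weight of light words]\label{lem-syn}
There is $\delta>0$, depending only on $R$, such that for large $k$ the following holds with probability $1-o(1)$ over $\Gen$: every $x$ with $0<|x|\le\delta n$ satisfies $|Hx|>2|x|$. \hfill\qed
\end{lemma}

Switching any set of segments changes at most two entries of each column. On the event of Lemma \ref{lem-syn}, every matrix so obtained therefore has minimum distance greater than $\delta n$.

Next we count segments. Choose the nodes and sockets of the path, and require the other sockets of its variables to avoid the skeleton. This gives the expected number
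\[
(1+o(1))\,\frac n2\bigl(2(1-R)\bigr)^{2L+1}(1-1/j)^{2L}(1-2/k)^{(2L+2)j-4L-2}.
\]
The coefficient of $n$ tends to $3\tau$ as $k\to\infty$. Exchanging two edges changes the count by $O(1)$. So for large $k$ there are at least $2g$ segments with probability $1-o(1)$.

Call a skeleton {\em good} if it has at least $2g$ segments and the conditional failure probability in Lemma \ref{lem-syn} is at most the square root of the unconditional one. By Markov's inequality, the skeleton is good with probability $1-o(1)$.

Until Section \ref{sec-end}, we condition on a good skeleton. The free sockets are then matched uniformly. For $0\le i\le g$, let $H_i$ be the matrix after the first $i$ switches, and put
\[
f_i(p)\defeq\Ent(Z\mid G,H_iZ).
\]
All $o(1)$ terms are for $n\to\infty$ with $k$ fixed, uniformly in the skeleton, $i$ and $p$. A word is {\em typical} if its weight is within $n^{2/3}$ of $pn$.

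\begin{lemma}[Distances inside a coset]\label{lem-gap}
Let $\eta>0$, let $\epsilon_0>0$ be small in terms of $R$ and $\eta$, and let $k$ be large. Suppose that $|p-p_R|\le\epsilon_0$. With probability $1-o(1)$, every typical word $y\ne Z$ in $C(H_i,H_iZ)$ satisfies
\[
|y+Z|\ge(2p(1-p)-\eta)n .
\]
If $p=p_R-\epsilon_0$, then with probability $1-o(1)$ the coset has no typical word other than $Z$.
\end{lemma}
(Proof) Fix a typical $Z$. By the minimum distance bound, and since $p<0.1$, we need only consider $x=y+Z$ with $\delta n<|x|\le n/4$. For large $k$, the fraction $\rho$ of the free variable sockets that lie in the support of $x$ is in $[\delta/2,1/2]$.

The values of $x$ arriving at the free check sockets are distributed as independent Bernoulli$(\rho)$ bits conditioned on their most likely sum. That sum has probability at least $1/(jn+1)$. The skeleton prescribes the parity needed at each check. Hence
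\[
\Pr[H_ix=0]\le(jn+1)\,2^{-m}\bigl(1+(1-\delta)^{k-2}\bigr)^m .
\]
There are $2^{nh(p)+o(n)}$ typical words. By Hoeffding's inequality, at most $2^{nh(p)+o(n)}\exp(-2\eta^2n)$ of them violate the stated distance bound. Since $m=nh(p_R)$, the union bound proves both claims. \hfill\qed

\subsection{Effect of the switches}

We now fix the constants. Put $\kappa=\kappa_L(q_R)$ and $\theta=1-2p$. Consider distributions satisfying
\begin{equation}\label{close}
\int(x-\theta)^2\,d\nu_1+\int(x-\theta)^2\,d\nu_3\le13\eta/\tau .
\end{equation}
Choose $\eta$, and then $\epsilon_0$, so small that Lemma \ref{lem-gap} applies and that (\ref{close}) and $|p-p_R|\le\epsilon_0$ imply
\[
\mu_2\ge\frac12,\qquad\frac{\mu_4}{\mu_2}\le\frac{1+q_R}2,\qquad\kappa_L(\theta^2)-K_L\int|x-\theta|\,d\nu_1\ge\frac\kappa2 .
\]
These choices do not depend on $k$. For large $k$, Lemma \ref{lem-local} shows that (\ref{close}) implies
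\begin{equation}\label{gain}
\Delta(\nu_1,\nu_2,\nu_3)\ge2\sigma,\qquad\sigma\defeq2^{-kL}\kappa/8 .
\end{equation}

\begin{lemma}[Decrease of the conditional entropy]\label{lem-dec}
Fix $\xi>0$, and let $|p-p_R|\le\epsilon_0$. If $f_g(p)\ge2\xi n$, then $f_0(p)\ge f_g(p)+\sigma g-o(n)$.
\end{lemma}
(Proof) A segment has three kinds of {\em labels}: the noise bits of its inner variables, those of its ends, and those arriving at the free sockets of its checks. Let $K$ be the number of labels of a segment. It does not depend on $n$.

Put $\ell=\lfloor\sqrt n\rfloor$, and call segments $g+1,\ldots,g+2\ell$ {\em spare}. Let $W_t$ be the label vector of segment $g+t$. Let $T$ be uniform on $\{0,\ldots,\ell-1\}$ and independent of everything else. Let $\bar f_i$ be the entropy of $Z$ given $G$, $T$, $W_1,\ldots,W_T$ and the bits of $H_iZ$ outside the spare segments. Then $\bar f_i=f_i+O(\ell)$. We shall prove that, for large $n$ and $1\le i\le g$,
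\begin{equation}\label{step}
\bar f_i\ge\xi n\quad\Longrightarrow\quad\bar f_{i-1}\ge\bar f_i+\sigma .
\end{equation}
The lemma follows by downward induction from $i=g$.

Assume $\bar f_i\ge\xi n$. Let ${\cal F}_t$ be the information consisting of $G$, $W_1,\ldots,W_t$ and the syndrome bits outside segment $i$ and the spare segments. It is the same for $H_{i-1}$ and $H_i$. Put ${\cal F}=(T,{\cal F}_T)$. If $S$ and $S^*$ are the syndromes of segment $i$ before and after its switch, then
\begin{equation}\label{diff}
\bar f_{i-1}-\bar f_i=\Ent(S^*\mid{\cal F})-\Ent(S\mid{\cal F}).
\end{equation}
Both are functions of the label vector $W=(W^1,\ldots,W^K)$ of segment $i$.

{\em Step 1: symmetry.} Given $T=t$, call segment $i$ together with segments $g+t+1,\ldots,g+2\ell$ the {\em pool}. No skeleton edge of the pool enters a syndrome bit in ${\cal F}_t$, because segments are components of the skeleton.

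We may permute the free sockets of the pool checks. We may also permute the inner pool variables, or the ends, together with their free sockets and noise bits. These operations preserve the joint law of the matching and $Z$. They relabel $G$, preserve the bits revealed in ${\cal F}_t$, and permute the pool labels arbitrarily within each kind.

{\em Step 2: the labels are nearly independent.} For $a\le K$, exchange the first $a-1$ labels of $W$ with the corresponding labels of $W_{t+1}$. Step 1 gives
\[
\Ent(W^a\mid{\cal F}_t,W^1,\ldots,W^{a-1})\ge\Ent(W^a\mid{\cal F}_{t+1}).
\]
Sum over $a$ and average over $t$. The differences telescope, so
\[
\sum_a\Ent(W^a\mid{\cal F})-\Ent(W\mid{\cal F})\le K/\ell .
\]
By Pinsker's inequality and the uniform continuity of entropy on a fixed alphabet, we may replace the conditional law of $W$ in (\ref{diff}) by the product of its marginals. The error is $o(1)$.

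Let $\nu_1,\nu_2,\nu_3$ be the empirical distributions of the biases, given ${\cal F}$, of the pool labels of each kind. Condition on $T$ and on these distributions. By Step 1, the biases of segment $i$ are sampled without replacement, independently for the three kinds. Each population has at least $\ell$ members, so this is within $o(1)$ in total variation of independent sampling. Hence
\begin{equation}\label{delta}
\bar f_{i-1}-\bar f_i=\Ex\,\Delta(\nu_1,\nu_2,\nu_3)+o(1).
\end{equation}

{\em Step 3: most biases are close to $\theta$.} Let ${\cal F}^+=({\cal F},H_iZ)$, and let $d_v$ be the bias of $Z_v$ given ${\cal F}^+$. Draw $Z'$ from the conditional law of $Z$ given ${\cal F}^+$, conditionally independently of $Z$.

By Lemma \ref{lem-conc}, $P(Z\mid G,H_iZ)\le2^{-\xi n/2}$ with probability $1-o(1)$. The at most $K\ell$ revealed labels increase this probability by a factor larger than $2^{2K\ell}$ only with probability at most $2^{-K\ell}$. Therefore $\Pr[Z'=Z]=o(1)$.

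The words $Z$ and $Z'$ lie in the same coset and have the same law. So with probability $1-o(1)$ both are typical, and Lemma \ref{lem-gap} bounds their distance from below. Now
\[
\frac1n\sum_vd_v^2=\Ex\Bigl[1-\frac{2|Z+Z'|}n\Bigm|{\cal F}^+\Bigr],\qquad
\frac1n\sum_vd_v=\Ex\Bigl[1-\frac{2|Z|}n\Bigm|{\cal F}^+\Bigr].
\]
By Markov's inequality, with probability $1-o(1)$ the first is at most $\theta^2+2\eta+o(1)$ and the second is $\theta+o(1)$. In that case
\begin{equation}\label{global}
\sum_v(d_v-\theta)^2\le3\eta n .
\end{equation}

{\em Step 4: transfer to the pool.} For a segment, average $(d_v-\theta)^2$ over its labels of the first kind, do the same for the third kind, and call the sum of the two averages its {\em score}. A variable gives at most one label of the first kind and at most $j\le k-2$ of the third. Under (\ref{global}), the scores therefore add up to at most $6\eta n$.

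Given $T=t$, the segments $g+t+1,\ldots,2g$ are isomorphic components of the skeleton and are treated alike by ${\cal F}^+$. Their scores are thus exchangeable. There are at least $\tau n/2$ of them, so their mean score is at most $12\eta/\tau$ with probability $1-o(1)$. The spare segments of the pool are a sample of at least $\ell$ of them. By Chebyshev's inequality, the mean score of the pool is at most $12\eta/\tau+o(1)$ with probability $1-o(1)$.

By Jensen's inequality, the left side of (\ref{close}) is at most the conditional expectation of this bounded mean score given ${\cal F}$. So (\ref{close}) holds with probability $1-o(1)$. Since $|\Delta|\le2L+1$, (\ref{gain}) and (\ref{delta}) give (\ref{step}). \hfill\qed

\subsection{Comparison of the thresholds}\label{sec-end}

(Proof of Theorem \ref{th-bsc}) Let $f(p)=\Ent(Z\mid G,HZ)$ for $\Gen$, without conditioning on the skeleton. By the last claim of Lemma \ref{lem-gap} and Fano's inequality, $f(p_R-\epsilon_0)=o(n)$. On the other hand, $f(p)\ge n(h(p)-h(p_R))$, which exceeds $\sigma\tau n$ at $p=p_R+\epsilon_0/2$ when $k$ is large. By continuity, for large $n$ there is $p_n$ between these two points with
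\[
f(p_n)=\sigma\tau n/3 .
\]
At $p_n$, Lemma \ref{lem-conc} shows that $P(Z\mid G,HZ)\le2^{-\sigma\tau n/4}$ with probability $1-o(1)$. Any decoder then succeeds with probability at most $2^{-\sigma\tau n/4}+o(1)$. Hence $P_B(\Gen,p_n)\to1$.

Choose $0<\epsilon<\epsilon_0/4$ with $2h(2\epsilon)\le\sigma\tau/6$, and put $p'=p_n+2\epsilon$. By Lemma \ref{lem-conc}, $f(p')\le\sigma\tau n/2$. By the same lemma, with probability $1-o(1)$ the skeleton is good and has $f_0(p')\le\sigma\tau n/2+n^{2/3}$. For such skeletons, Lemma \ref{lem-dec} excludes $f_g(p')\ge2\xi n$ for every fixed $\xi>0$. Thus $f_g(p')=o(n)$.

It follows that, with probability $1-o(1)$, a code from $\Gen_L^*$ has conditional entropy $o(n)$ on BSC$(p')$ and minimum distance greater than $\delta n$. Fix such a code. By Markov's inequality, the transmitted word has posterior probability at least $2^{-o(n)}$ with probability $1-o(1)$. It therefore lies in a list of $2^{o(n)}$ codewords determined by the channel output.

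We finish by using the minimum distance to choose from this list; compare \cite{PSW}. Suppose that the receiver also sees an independent output of BSC$(1/2-\epsilon')$ and selects the nearest word in the list. By the Bhattacharyya bound, the additional error probability is at most
\[
2^{o(n)}(1-4\epsilon'^2)^{\delta n/2}=o(1).
\]
For a small $\epsilon'>0$ independent of $n$, the two channels together have all likelihood ratios between the two likelihood ratios of BSC$(p_n+\epsilon)$. They therefore form a degraded version of that channel, on which ML decoding does at least as well. Hence $P_B(\Gen_L^*,p_n+\epsilon)\to0$. \hfill\qed

\begin{remark}
Multiple edges play no role. Condition on $G$ being simple, and omit the switches that would create a double edge. Each such segment meets a cycle of length at most $2L+2$ in $G$, so there are $o(n)$ of them with probability $1-o(1)$. Conditional entropy $o(n)$ and minimum distance greater than $\delta n$ both survive. Theorem \ref{th-bsc} therefore holds for matrices that are exactly $(j,k)$-regular. By Theorem \ref{th-reg}, these same matrices gain nothing on the BEC. \hfill\qed
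\end{remark}

\begin{remark}
The proof gives $\epsilon=2^{-O(k)}$, so Theorem \ref{th-bsc} is a qualitative statement. The rate $R^*$ is the limit of the method. Indeed, with $y=q/(1-q)$ we have $\kappa_L(q)=(1-q)^{2L}\bigl(\frac12-(1-y)^L-2Ly\bigr)$, which is negative for $0\le q\le2/3$. Whether the regular ensemble is optimal on the BSC for $R<R^*$ remains open. \hfill\qed
\end{remark}

\section*{Appendix}

(Proof of Lemma \ref{lem-syn}) Fix a word $x$ of weight $w$. First let $w\le n/(32k)$. Expose the $jw$ edges of its support in turn. Each meets a previously met check with conditional probability at most $jw/m=kw/n$. If this happens fewer than $jw/4$ times, then more than $jw/2\ge2w$ checks are met exactly once, and $|Hx|>2w$. So the probability of failure at weight $w$ is at most
\[
\binom nw2^{jw}\Bigl(\frac{kw}n\Bigr)^{jw/4}\le\Bigl[16{\rm e}k\Bigl(\frac{16kw}n\Bigr)^{j/4-1}\Bigr]^w .
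\]
For large $k$, the bracket is at most $1/2$. For fixed $w$, it tends to zero as $n\to\infty$. The sum over this range of $w$ is therefore $o(1)$.

Now let $n/(32k)<w\le\delta n$. The values at the check sockets are independent Bernoulli$(w/n)$ bits conditioned on an event of probability at least $1/(jn+1)$. Without the conditioning, each check is odd with probability $(1-(1-2w/n)^k)/2\ge0.03$. If $2\delta\le0.015(1-R)$, the Chernoff bound gives
\[
\Pr[|Hx|\le2w]\le(jn+1)\exp(-m/300).
\]
There are at most $2^{nh(\delta)}$ such words. It suffices to choose $\delta$ so that also $h(\delta)\ln2<(1-R)/300$. \hfill\qed

\end{document}
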